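# A SHORT PROOF OF THE CHARACTERIZATION OF PATTERN RECOVERY BY SLOPE

Claude

*Autonomous unpublished manuscript*

The SLOPE pattern of a vector records its signs, its clusters of equal absolute values and the order of these clusters. Bogdan, Dupuis, Graczyk, Kołodziejek, Skalski, Tardivel and Wilczyński proved that a SLOPE minimizer with a given pattern exists exactly when a positivity condition and a dual norm condition hold. Their proof rests on a description of the subdifferential of the sorted $\ell_1$ norm. We show that no such description is needed: it is enough to differentiate one quadratic function and to expand one square. The argument covers every design matrix, every pattern and every nonincreasing sequence of weights. We then deduce the irrepresentability results, both for a fixed and for a diverging sample size.

*MSC2020 subject classifications:* Primary 62J05; secondary 62J07.

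*Keywords and phrases:* SLOPE, sorted $\ell_1$ norm, pattern recovery, irrepresentability condition.

## 1. Introduction

Penalized least squares estimators are often used to find low-dimensional structure in the coefficients of a regression model

$$Y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p}. \tag{1.1}$$

LASSO [12] can identify the signs of $\beta$, and its success is governed by the irrepresentability condition [3, 15, 17]. SLOPE [2, 16] minimizes

$$F(b)=\tfrac12\|Y-Xb\|_2^2+J_\Lambda(b),\qquad J_\Lambda(b)=\sum_{i=1}^p\lambda_i|b|_{(i)}, \tag{1.2}$$

where $|b|_{(1)}\ge\dots\ge|b|_{(p)}$ are the sorted absolute values of the coordinates of $b$. Besides the signs, it can identify the ties and the order among the $|\beta_i|$. Together these data form the SLOPE pattern of Schneider and Tardivel [10].

The main theorem of Bogdan et al. [1] (Theorem 5 there, and Theorem 3.1 in the revised version) says exactly when $F$ has a minimizer with a prescribed pattern. Its proof combines the subgradient optimality condition with a formula for the subdifferential of $J_\Lambda$, which the revised version singles out as the crux of the paper. That formula is obtained by determining the signs of a subgradient, ordering its coordinates with the rearrangement inequality, and showing that a family of slack variables vanishes.

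More general approaches also go through the subdifferential. Vaiter et al. [13, Proposition 4] split the optimality condition along a model subspace defined by the subdifferential. Graczyk et al. [5] describe the patterns of polyhedral gauges by faces and normal cones. Hejný et al. [6, 7] write the subdifferential as a convex hull and derive a form of the criterion for a limiting problem with a positive definite Gram matrix. To reach the theorem of [1] along these routes, one still has to identify the subdifferential or the model subspace of $J_\Lambda$.

The purpose of this article is to remove that step. We use only two properties of the penalty: it is a norm, and it is linear on the vectors with a given pattern. Linearity gives the positivity condition as an ordinary normal equation. Once this equation holds, the single identity (3.5) gives both implications. The proof uses no subdifferential calculus, no rearrangement inequality, no polyhedral geometry and no rank assumption. Sections 2 and 3 contain all of it, including the standard facts about $J_\Lambda$.

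The ingredients have a history. Solving a restricted problem and then testing a dual vector is the method of Fuchs [3] and Wainwright [15]; see [4] for its use with polyhedral norms. The linearity (2.2) appears in the easy half of [1, Proposition 3], and the same structure underlies cluster-wise algorithms such as [8]. Our contribution is the observation that applying it directly to $F$ makes the other half unnecessary. Sections 4 and 5 derive the statistical consequences, following the plan of [1].

## 2. Preliminaries and notation

Unless stated otherwise, $\Lambda=(\lambda_1,\dots,\lambda_p)'$ satisfies $\lambda_1\ge\dots\ge\lambda_p\ge0$ and $\lambda_1>0$. We write $S_{X,\Lambda}(Y)$ for the set of minimizers of (1.2), and

$$\mathbb R^{k+}=\{\kappa\in\mathbb R^k:\kappa_1>\dots>\kappa_k>0\}.$$

This set is open in $\mathbb R^k$. For a matrix $A$ with Moore–Penrose inverse $A^+$, the matrix $AA^+=(A')^+A'$ is the orthogonal projection onto the column space $\operatorname{col}(A)$.

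### 2.1. *Patterns and clustered objects*

The pattern of $b\in\mathbb R^p$ is the vector with coordinates $\operatorname{patt}(b)_i=\operatorname{sign}(b_i)\operatorname{rank}(|b_i|)$. Here the distinct nonzero values among the $|b_i|$ are ranked $1,2,\dots$ in increasing order, and zero has rank $0$. For instance, $\operatorname{patt}(7,0,-2,-7)=(2,0,-1,-2)$. Every pattern $M$ satisfies $\operatorname{patt}(M)=M$.

Fix a pattern $M=(m_1,\dots,m_p)'$ and put $k=\max\{\|M\|_\infty,1\}$. As in [1], define $U_M\in\mathbb R^{p\times k}$ by

$$(U_M)_{ij}=\operatorname{sign}(m_i)\,\mathbf 1_{(|m_i|=k+1-j)}.$$

Let $|b|_\downarrow=(|b|_{(1)},\dots,|b|_{(p)})'$. Dropping the subscript $M$, we write

$$U=U_M,\qquad \tilde X=XU,\qquad \tilde\Lambda=U_{|M|_\downarrow}'\Lambda,\qquad \tilde P=(\tilde X')^+\tilde X'.$$

A vector with pattern $M$ is specified by the absolute values of its nonzero clusters, listed in decreasing order. Thus

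$$\operatorname{patt}(b)=M\iff b=U\kappa\ \text{ for some }\kappa\in\mathbb R^{k+}. \tag{2.1}$$

For such $\kappa$ we have $|U\kappa|_\downarrow=U_{|M|_\downarrow}\kappa$. Taking the inner product with $\Lambda$ gives

$$J_\Lambda(U\kappa)=\tilde\Lambda'\kappa,\qquad\kappa\in\mathbb R^{k+}. \tag{2.2}$$

Both statements include the case $M=0$, in which $U=0$ and $\tilde\Lambda=0$.

### 2.2. *The sorted norm and its dual*

Put $T_j(v)=|v|_{(1)}+\dots+|v|_{(j)}$, $L_j=\lambda_1+\dots+\lambda_j$ and

$$J_\Lambda^*(v)=\max_{1\le j\le p}T_j(v)/L_j.$$

It is well known that $J_\Lambda$ is a norm with dual $J^*_\Lambda$ [2, 9, 16]. We include the usual argument by summation by parts (cf. [11]).

**LEMMA 1.** *The function $J_\Lambda$ is a norm. Moreover, $J^*_\Lambda(v)\le1$ if and only if $v'z\le J_\Lambda(z)$ for all $z\in\mathbb R^p$.*

PROOF. Each $T_j(z)=\max_{|I|=j}\sum_{i\in I}|z_i|$ is a norm. Hence so is $J_\Lambda=\sum_j(\lambda_j-\lambda_{j+1})T_j$, where $\lambda_{p+1}=0$.

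Let $J^*_\Lambda(v)\le1$. Given $z$, label the coordinates so that $|z_1|\ge\dots\ge|z_p|$, and set $z_{p+1}=0$. Then

$$v'z\le\sum_j\big(|z_j|-|z_{j+1}|\big)\sum_{i\le j}|v_i|\le\sum_j\big(|z_j|-|z_{j+1}|\big)L_j=J_\Lambda(z).$$

For the converse, choose $z$ with $j$ entries $\pm1$ and the others $0$, such that $v'z=T_j(v)$. Then $T_j(v)\le J_\Lambda(z)=L_j$. □

The statement of the theorem mentions the subdifferential of $J_\Lambda$ at $M$. We need only its definition:

$$D_M=\{v\in\mathbb R^p: J_\Lambda(z)\ge J_\Lambda(M)+v'(z-M)\ \text{ for all }z\in\mathbb R^p\}. \tag{2.3}$$

## 3. Characterization of the minimizers with a given pattern

The following statement contains both versions of the main theorem of [1], where $\lambda_1>\dots>\lambda_p>0$ is assumed.

**THEOREM 2.** *Let $X\in\mathbb R^{n\times p}$, let $Y\in\mathbb R^n$ and let $M$ be any pattern. Put*

$$\pi=X'(\tilde X')^+\tilde\Lambda+X'(I_n-\tilde P)Y. \tag{3.1}$$

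*The set $S_{X,\Lambda}(Y)$ contains a vector with pattern $M$ if and only if*

$$\begin{cases}\tilde X'Y-\tilde\Lambda=\tilde X'\tilde Xs\ \text{ for some } s\in\mathbb R^{k+}, &\text{(positivity condition)}\\[2pt] J^*_\Lambda(\pi)\le1. &\text{(dual norm condition)}\end{cases}$$

*In that case the minimizers with pattern $M$ are exactly the vectors $\hat\beta=Us$ with $s$ as in the positivity condition, and each of them satisfies $X'(Y-X\hat\beta)=\pi\in D_M$. Under the positivity condition, the dual norm condition is equivalent to $\pi\in D_M$.*

PROOF. By (2.1), the candidates are the vectors $b=Us$ with $s\in\mathbb R^{k+}$. Fix one, and let $\rho=Y-Xb=Y-\tilde Xs$ be its residual. The equation in the positivity condition reads $\tilde X'\rho=\tilde\Lambda$, so we have to show that

$$b\in S_{X,\Lambda}(Y)\iff \tilde X'\rho=\tilde\Lambda\ \text{ and }\ J^*_\Lambda(\pi)\le1. \tag{3.2}$$

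By (2.2), $F(U\kappa)=\frac12\|Y-\tilde X\kappa\|_2^2+\tilde\Lambda'\kappa$ on the open set $\mathbb R^{k+}$. If $b$ minimizes $F$, the gradient of this quadratic function vanishes at $s$, that is,

$$\tilde X'\rho=\tilde\Lambda. \tag{3.3}$$

Both sides of (3.2) therefore imply (3.3), and we assume it from now on. Then $\tilde P\rho=(\tilde X')^+\tilde\Lambda$ and $(I_n-\tilde P)\rho=(I_n-\tilde P)Y$, so

$$\pi=X'\rho,\qquad U'\pi=\tilde\Lambda. \tag{3.4}$$

In particular, $\pi'b=\tilde\Lambda's=J_\Lambda(b)$. Expanding $\|\rho-Xh\|_2^2$ now gives, for every $h\in\mathbb R^p$,

$$F(b+h)-F(b)=\tfrac12\|Xh\|_2^2+J_\Lambda(b+h)-\pi'(b+h). \tag{3.5}$$

*Sufficiency.* If $J^*_\Lambda(\pi)\le1$, the right-hand side of (3.5) is nonnegative by Lemma 1. So $b$ is a minimizer.

*Necessity.* If $b$ is a minimizer, take $h=tz$ with $t>0$ and $z\in\mathbb R^p$. The triangle inequality gives $J_\Lambda(b+tz)\le\pi'b+tJ_\Lambda(z)$, so dividing (3.5) by $t$ yields

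$$0\le\tfrac t2\|Xz\|_2^2+J_\Lambda(z)-\pi'z.$$

Letting $t\downarrow0$ and using Lemma 1, we get $J^*_\Lambda(\pi)\le1$. This proves (3.2).

Finally, $M=U\kappa$ for some $\kappa\in\mathbb R^{k+}$, so (3.4) gives $\pi'M=\tilde\Lambda'\kappa=J_\Lambda(M)$. By (2.3), $\pi\in D_M$ then means that $\pi'z\le J_\Lambda(z)$ for all $z$, which is the dual norm condition. □

REMARK 3. The proof of (3.2) applies to any norm $J$, any matrix $U$ and any open set on which $\kappa\mapsto J(U\kappa)$ is linear. Take $J=\lambda\|\cdot\|_1$, the open set $(0,\infty)^k$, and the matrix whose columns are the signed coordinate vectors of a given support. This gives the criterion for sign recovery by LASSO stated in [1, Remark 7].

## 4. Irrepresentability for fixed $n$

From now on $\Lambda\in\mathbb R^{p+}$. Put

$$C_\Lambda=\{v:J^*_\Lambda(v)\le1\},\qquad A_M=\{v:U'v=\tilde\Lambda\}.$$

The open irrepresentability condition of [1] refers to the relative interior $\operatorname{ri}(D_M)$. To interpret it we need the following part of [1, Proposition 3], which played no role in Theorem 2. A short proof is given in the Appendix.

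**PROPOSITION 4.** *We have $D_M=C_\Lambda\cap A_M$, and $A_M$ is the affine hull of $D_M$. Hence $\operatorname{ri}(D_M)$ is the interior of $C_\Lambda\cap A_M$ in $A_M$.*

### 4.1. *The two conditions in the regression model*

Consider (1.1) with deterministic $X$ and $\beta=Us_0$, where $M\ne0$ and $s_0\in\mathbb R^{k+}$. Use the tuning parameter $\alpha\Lambda$ with $\alpha>0$. We say that *the pattern is recovered* if $S_{X,\alpha\Lambda}(Y)$ contains a vector with pattern $M$. With $s_{0,k+1}=0$, define

$$\Delta=\min_{1\le i\le k}(s_{0,i}-s_{0,i+1}),\qquad \zeta=X'(\tilde X')^+\tilde\Lambda,\qquad w=X'(I_n-\tilde P)\varepsilon.$$

**LEMMA 5.** *If the pattern is recovered, then*

$$\tilde\Lambda\in\operatorname{col}(\tilde X')\quad\text{and}\quad \zeta+w/\alpha\in C_\Lambda. \tag{4.1}$$

*The converse holds provided that*

$$\big\|\tilde X^+\varepsilon-\alpha(\tilde X'\tilde X)^+\tilde\Lambda\big\|_\infty<\Delta/2. \tag{4.2}$$

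PROOF. Apply Theorem 2 with $\alpha\Lambda$. Since $(I_n-\tilde P)X\beta=0$, we have $\pi=\alpha\zeta+w$, and the dual norm condition is the second part of (4.1). The positivity condition implies the first part.

Conversely, let $\tilde\Lambda\in\operatorname{col}(\tilde X')=\operatorname{col}(\tilde X'\tilde X)$. Then

$$s=s_0+\tilde X^+\varepsilon-\alpha(\tilde X'\tilde X)^+\tilde\Lambda$$

solves $\tilde X'\tilde Xs=\tilde X'Y-\alpha\tilde\Lambda$. Under (4.2) it lies in $\mathbb R^{k+}$. □

### 4.2. *Necessity and sufficiency of irrepresentability*

Following [1], the *IR condition* means that $\tilde\Lambda\in\operatorname{col}(\tilde X')$ and $\zeta\in C_\Lambda$. The *open IR condition* means that $\zeta\in\operatorname{ri}(D_M)$.

**THEOREM 6.** *In (ii) and (iii), keep $X$ and the random vector $\varepsilon$ fixed, and let $\beta^{(r)}$ be signals with pattern $M$ whose gaps satisfy $\Delta_r\to\infty$.*

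(i) *Let $\varepsilon=0$. If IR fails, the pattern is not recovered for any $\alpha$. If IR holds, it is recovered whenever $\alpha/\Delta$ is small enough.*

(ii) *If $\tilde\Lambda\in\operatorname{col}(\tilde X')$ and $\alpha$ is fixed, the probability of recovery converges to its upper bound $\mathbb P(\zeta+w/\alpha\in C_\Lambda)$.*

(iii) *Assume open IR, $\alpha_r\to\infty$ and $\alpha_r/\Delta_r\to0$. Then, for every value of $\varepsilon$, the pattern is recovered for all large $r$. In particular, the probability of recovery tends to $1$.*

(iv) *If IR fails and $\varepsilon$ has a symmetric distribution, the probability of recovery is at most $1/2$.*

PROOF. For $\varepsilon=0$, (4.1) is the IR condition, and (4.2) holds when $\alpha/\Delta$ is small. This gives (i).

In (ii) and (iii), for each value of $\varepsilon$, (4.2) holds for all large $r$, so recovery is eventually equivalent to (4.1). Dominated convergence gives (ii).

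In (iii) we have $\zeta\in A_M$, so $\tilde\Lambda=U'\zeta=\tilde X'(\tilde X')^+\tilde\Lambda\in\operatorname{col}(\tilde X')$. Since $U'w=0$, the points $\zeta+w/\alpha_r$ converge to $\zeta$ within $A_M$. By Proposition 4 they eventually lie in $C_\Lambda$.

In (iv), recovery is impossible unless $\tilde\Lambda\in\operatorname{col}(\tilde X')$. In that case $\zeta\notin C_\Lambda$, and Lemma 1 provides $z$ with $\zeta'z>J_\Lambda(z)$. Then (4.1) forces $w'z<0$, which has probability at most $1/2$ by symmetry. □

REMARK 7. The bound in (iv) is attained. Let $X$ have columns $(1,0)'$ and $(0.6,0.8)'$, and take $\Lambda=(4,2)'$ and $\beta=(5,0)'$, as in Example 3.4 of the revised version of [1]. Let $\alpha=1$, and let $\varepsilon=\pm(0,1)'$ with equal probabilities. Then $\zeta=(4,2.4)'\notin C_\Lambda$, $s=1$ and $\pi=(4,\,2.4\pm0.8)'$. The pattern is recovered for exactly one of the two signs.

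## 5. Asymptotic recovery of the pattern

Fix $p$, $\sigma>0$ and $\beta=Us_0$ with $s_0\in\mathbb R^{k+}$. The case $M=0$ is allowed. For $n\ge p$ let $Y_n=X_n\beta+\varepsilon_n$, where $\varepsilon_n\sim\mathrm N(0,\sigma^2I_n)$ is independent of $X_n$. Assume that, almost surely, each $X_n$ has full column rank and $C_n=X_n'X_n/n$ converges to a deterministic positive definite matrix $C$. Nothing is assumed about the dependence between different values of $n$.

Let $\hat\beta_n$ be the unique element of $S_{X_n,\alpha_n\Lambda}(Y_n)$, where $\alpha_n>0$. Put

$$K_n=(U'C_nU)^+,\qquad K=(U'CU)^+,\qquad \zeta_\infty=CUK\tilde\Lambda,\qquad \xi_n=X_n'\varepsilon_n.$$

The matrices $K_n$ and $K$ are ordinary inverses if $M\neq0$, and are zero if $M=0$. In both cases $K_n\to K$ almost surely. The next lemma is proved in the Appendix.

**LEMMA 8.** *The vectors $\xi_n/\sqrt n$ converge in distribution to $\mathrm N(0,\sigma^2C)$, and $\xi_n=O(\sqrt{n\log n})$ almost surely.*

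**THEOREM 9.** *Assume that $\alpha_n/n\to0$, and let $E_n$ be the event $\{\operatorname{patt}(\hat\beta_n)=M\}$.*

(i) *If $\alpha_n=\sqrt n$, then $\mathbb P(E_n)\to\mathbb P(Z\in C_\Lambda)$, where $Z\sim\mathrm N\big(\zeta_\infty,\sigma^2(C-CUKU'C)\big)$.*

(ii) *Let $\alpha_n/\sqrt n\to\infty$. Then $\mathbb P(E_n)\to1$ if $\zeta_\infty\in\operatorname{ri}(D_M)$, and $\mathbb P(E_n)\to0$ if $\zeta_\infty\notin C_\Lambda$.*

(iii) *Let $\alpha_n/\sqrt{n\log n}\to\infty$. If $\zeta_\infty\in\operatorname{ri}(D_M)$, then almost surely $E_n$ occurs for all large $n$. If $\zeta_\infty\notin C_\Lambda$, then almost surely it occurs for only finitely many $n$.*

PROOF. The normal equation (3.3) is solved by

$$s_n=s_0+K_n(U'\xi_n-\alpha_n\tilde\Lambda)/n.$$

By Lemma 8, $s_n\to s_0$ almost surely. So almost surely the positivity condition holds for all large $n$, and then $E_n$ is equivalent to $v_n\in C_\Lambda$. Here $v_n=\pi_n/\alpha_n$, and $\pi_n$ is the vector (3.1) for the $n$th problem.

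The identities (3.4) use only the normal equation. They give $v_n\in A_M$ and

$$v_n=\frac{X_n'(Y_n-X_nUs_n)}{\alpha_n}=C_nUK_n\tilde\Lambda+(I_p-C_nUK_nU')\frac{\xi_n}{\alpha_n}.$$

By Lemma 8, $v_n\to\zeta_\infty$ in probability in case (ii), and almost surely in case (iii). Both assertions follow from Proposition 4 and the fact that $C_\Lambda$ is closed.

In case (i), Slutsky's lemma shows that $v_n$ converges in distribution to $Z=\zeta_\infty+QW$, where $Q=I_p-CUKU'$ and $W\sim\mathrm N(0,\sigma^2C)$. The covariance of $Z$ is $\sigma^2QCQ'=\sigma^2(C-CUKU'C)$. Since $Q$ is a projection onto $\ker(U')$, either $A_M$ is a single point or $Z$ has a density on $A_M$. In both cases the boundary in $A_M$ of the convex set $C_\Lambda\cap A_M$ has probability zero. The portmanteau theorem, applied in $A_M$, gives (i). □

REMARK 10. Parts (i) and (iii) give Theorems 18(i) and 19 of [1]. For the first assertion of (ii) with general penalties, see [14].

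Theorem 18(ii) of [1] states consistency under the closed condition $\zeta_\infty\in C_\Lambda$, and this is not enough. For $\Lambda=(4,2)'$, $M=(1,0)'$ and $C_n=C=\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$, we get $\zeta_\infty=(4,2)'$ and $v_n=(4,2+g_n)'$, with $g_n$ a nondegenerate centered Gaussian variable. Hence $\mathbb P(E_n)\le1/2$. The rate $\alpha_n/\sqrt n\to\infty$ is not always necessary either. If $\|M\|_\infty=p$, then $A_M=D_M$ is a single point, and $\alpha_n/n\to0$ suffices.

## APPENDIX A: PROOFS

### A.1. Proof from Section 4

PROOF OF PROPOSITION 4. By (2.3), $v\in D_M$ means that $G(z)=J_\Lambda(z)-v'z$ attains its minimum at $M$. By (2.2), $G(U\kappa)=(\tilde\Lambda-U'v)'\kappa$ on $\mathbb R^{k+}$. A linear function that attains a minimum on an open set is zero, so $D_M\subset A_M$. For $v\in A_M$ we have $G(M)=0$. Thus $M$ is a minimizer exactly when $G\ge0$, that is, when $v\in C_\Lambda$. Hence $D_M=C_\Lambda\cap A_M$.

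Now assign the weights $\lambda_1,\dots,\lambda_p$ to the coordinates in any order along which $|m_i|$ is nonincreasing. Give coordinate $i$ the sign of $m_i$, or either sign if $m_i=0$. Every vector obtained in this way lies in $C_\Lambda\cap A_M$.

Let $e_1,\dots,e_p$ be the standard basis, and recall that $\Lambda\in\mathbb R^{p+}$. Exchanging the weights of two coordinates $i\neq j$ in the same nonzero cluster changes the vector by a nonzero multiple of $\operatorname{sign}(m_i)e_i-\operatorname{sign}(m_j)e_j$. Reversing the sign of a coordinate with $m_i=0$ changes it by a nonzero multiple of $e_i$. These directions span $\ker(U')$, so the affine hull of $D_M$ is all of $A_M$. □

### A.2. Proof from Section 5

PROOF OF LEMMA 8. Given $X_n$, the law of $\xi_n/\sqrt n$ is $\mathrm N(0,\sigma^2C_n)$. Its characteristic function is therefore $\mathbb E\exp(-\sigma^2t'C_nt/2)$, which tends to $\exp(-\sigma^2t'Ct/2)$ by dominated convergence.

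By the same conditioning, each $g_{n,i}=\xi_{n,i}/\big(\sigma\sqrt{n(C_n)_{ii}}\big)$ is standard normal, so $\mathbb P(|g_{n,i}|>2\sqrt{\log n})\le2n^{-2}$. The Borel–Cantelli lemma and the convergence of $C_n$ give the second assertion. □
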